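# Obstructions to Manifold Formulations in Low-rank Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several low-rank solvers for semidefinite programming keep some linear constraints as a smooth manifold and pass the others, together with any nonsmooth term, to an augmented Lagrangian. We ask whether auxiliary variables or an exact smooth convex penalty can move everything into the manifold. We prove that this is impossible, with matrices of any size, for entrywise nonnegativity, $\ell_1$ regularization, box-constrained correlation matrices, the clustering relaxation, and max-cut with even one triangle inequality. For the theta problem of a graph it is possible exactly when the complement is chordal, and we determine the minimum size. For the theta body it is possible exactly when the graph is perfect. Nonnegativity can be absorbed to accuracy $\epsilon$ at quadratic size. Among lifts of subexponential size, the best condition number is then of order $1/\epsilon$, up to factors polynomial in the dimension.

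## 1. Introduction

Fix real symmetric matrices $B_1,\dots,B_m$ of order $N$, write $\mathcal B(Y)=(\operatorname{tr}(B_iY))_{i=1}^m$, and put
$$
\mathcal D=\{Y\succeq0:\mathcal B(Y)=b_0\},\qquad \mathcal M=\{R\in\mathbb R^{p\times N}:R^TR\in\mathcal D\}. \tag{1.1}
$$
If $B_1Y,\dots,B_mY$ are linearly independent throughout $\mathcal D$, then $\mathcal M$ is a manifold. Wang, Deng, Liu and Wen [23] solve the composite semidefinite program (SDP)
$$
\min_{X\in\mathcal D}\ f(X)+h(X)\quad\text{s.t.}\quad\mathcal A(X)=b
$$
by optimizing over $\mathcal M$, with multipliers for $\mathcal A$ and for the nonsmooth term $h$. They motivate this split by the difficulty of turning general constraints into a manifold. This paper asks whether that difficulty is intrinsic, or whether a larger domain of the form (1.1) could make the multipliers unnecessary.

Degeneracy of the given description does not settle the question. Every polytope, however degenerate, is an affine image of $\{Y\succeq0:\operatorname{tr}Y=1\}$, whose manifold is a sphere. Sections 4.1 and 4.3 give nonpolyhedral examples in which degeneracy disappears after lifting.

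### 1.1. Literature review

The factorization $Y=R^TR$ is due to Burer and Monteiro [6]. Journée et al. [13] and Boumal, Voroninski and Bandeira [5] treat the case in which all constraints define a manifold. The latter show that the independence condition is primal nondegeneracy, in the sense of Alizadeh, Haeberly and Overton [2], at every feasible point. Later methods use multipliers for general constraints [8, 22] or rely on a generic right-hand side [21]. Levin, Kileel and Boumal [16] study how smooth parametrizations affect critical points.

Yannakakis [24] and Gouveia, Parrilo and Thomas [10] describe lifts of convex sets through factorizations of slack functions. Scheiderer [20] finds convex semialgebraic sets without semidefinite lifts, and Fawzi [9] shows that the $3\times3$ semidefinite cone has no second-order cone lift. Our sets all have small semidefinite descriptions, so obstructions to general semidefinite lifts do not apply to them.

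The closest earlier work is that of Kaibel and Walter [14], who prove exponential lower bounds for lifts of polytopes by simple polytopes. In their setting a nondegenerate lift always exists. We know of no earlier treatment of the semidefinite question.

### 1.2. Our contribution

We show that a set with a manifold formulation has dual certificates that are additive on each normal cone. In particular, all its normal cones are spectrahedra. This yields impossibility results, independent of the size of the lift, in all five problem families tested in [23]. It also characterizes the graphs with chordal complement (Theorem 4.6) and the perfect graphs (Theorem 4.8).

For nonnegativity constraints, a quantitative form of additivity shows that an approximate lift is either exponentially large or ill-conditioned (Theorem 3.5). An explicit lift attains the resulting dependence on the accuracy (Theorem 3.6).

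### 1.3. Notation

We write $\mathbb S^n$ for the symmetric matrices of order $n$, with the trace inner product. The spectral, Frobenius and entrywise $\ell_1$ norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The inequality $X\ge0$ is entrywise. The all-ones vector is $e$, the coordinate vectors are $e_i$, and $q_v(X)=v^TXv$. A *spectrahedron* is the solution set of linear equations and a linear matrix inequality, without auxiliary variables.

For a compact convex set $\mathcal F$ and $x\in\mathcal F$, the *normal cone* $\mathcal N(x)$ consists of the affine functions that are nonnegative on $\mathcal F$ and vanish at $x$. Functions that agree on $\mathcal F$ are identified.

### 1.4. Organization

Section 2 defines manifold formulations and constructs their certificates. Section 3 derives the basic obstruction and its approximate version. Section 4 treats the test problems of [23].

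## 2. Manifold formulations with auxiliary variables

In this section, we specify which reformulations are allowed and derive their common structure.

### 2.1. Formulation of the problem

We call the domain in (1.1) *smooth* if it satisfies the following hypothesis, which is the one placed on $\mathcal D$ in [23].

**Assumption 2.1.** The set $\mathcal D$ is nonempty and compact, and $B_1Y,\dots,B_mY$ are linearly independent for every $Y\in\mathcal D$.

**Definition 2.2.** A *manifold formulation* of size $N$ of a compact convex set $\mathcal F$ consists of a smooth domain $\mathcal D\subset\mathbb S^N$, an affine map $\pi$, and a differentiable convex function $P$ on $\mathbb S^N$ such that
$$
\min_{x\in\mathcal F}\langle c,x\rangle=\min_{Y\in\mathcal D}\ \{\langle c,\pi(Y)\rangle+P(Y)\} \tag{2.1}
$$
for all $c$ in a neighborhood of the origin. When $P=0$, this says that $\pi(\mathcal D)=\mathcal F$, and we speak of a *smooth lift*.

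The function $P$ plays the role of an exact penalty. Squared slack variables and additional semidefinite variables are covered as diagonal blocks of $Y$. A manifold formulation of $\mathcal F$ gives one of every affine image of $\mathcal F$. We put $\mathcal L=\operatorname{span}\{B_1,\dots,B_m\}$.

**Remark 2.3.** For $p\ge2N$, nothing is gained by asking only that $\mathcal M$ be a compact $C^1$ submanifold. Restrict to the range of a feasible matrix of maximum rank and delete redundant equations. Then the $B_i$ are independent and $\mathcal D$ contains some $Y_0\succ0$.

Suppose that $BY=0$ with $B\in\mathcal L$ and $Y\in\mathcal D$, and let $R=[Y^{1/2};0]$. Then $\langle B,(R'-R)^T(R'-R)\rangle=0$ for all $R'\in\mathcal M$, so $\langle B,U^TU\rangle=0$ for every tangent vector $U$ at $R$. The curves $[\cos t\,Y^{1/2};\sin t\,QY_0^{1/2}]$ with $Q^TQ=I$ lie in $\mathcal M$, and their initial velocities span all matrices $[0;V]$. Hence $B=0$, and Assumption 2.1 holds.

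### 2.2. Dual certificates

We first recall that nondegeneracy makes the dual solution unique; see [2, 5].

**Lemma 2.4.** *Let $\mathcal D$ be smooth. If $\langle B,\cdot\rangle$ is constant on $\mathcal D$, then $B\in\mathcal L$. For each affine function $\phi$ there is a unique matrix $S_{\mathcal D}(\phi)\succeq0$ with*
$$
\langle S_{\mathcal D}(\phi),Y\rangle=\phi(Y)-\min_{\mathcal D}\phi\qquad(Y\in\mathcal D).
$$

*Proof.* If $\mathcal D$ contained no positive definite matrix, separation would give a nonzero $B\in\mathcal L$ with $B\succeq0$ and $\langle B,Y\rangle=0$ on $\mathcal D$. Then $BY=0$, a contradiction. Thus Slater's condition holds. It gives the first assertion and, by strong duality, existence. The difference of two such matrices lies in $\mathcal L$ and annihilates any minimizer of $\phi$, so it is zero. ∎

By uniqueness, $S_{\mathcal D}$ is positively homogeneous, and it is additive on functions with a common minimizer. These properties descend to $\mathcal F$ and strengthen the factorization of [10].

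**Proposition 2.5.** *Suppose that $\mathcal F$ has a manifold formulation of size $N$. Then there are positive semidefinite matrices $Y_x$ for $x\in\mathcal F$ and $S(\ell)$ for $\ell\in\bigcup_x\mathcal N(x)$, all of order $N$, such that*
$$
\langle S(\ell),Y_x\rangle=\ell(x)\qquad\text{for all }\ell\text{ and }x, \tag{2.2}
$$
*and $S$ agrees with a linear map on each normal cone. Consequently, every normal cone of $\mathcal F$ is a spectrahedron.*

*Proof.* Taking $c=0$ in (2.1) gives $\min_{\mathcal D}P=0$. Let $\mathcal D_0$ be the set of minimizers. If $Y$ solves the right-hand problem in (2.1) for a small $c$, then (2.1) applied to $2c$ gives
$$
2\langle c,\pi(Y)\rangle+2P(Y)\le2\langle c,\pi(Y)\rangle+P(Y),
$$
so $Y\in\mathcal D_0$. The compact convex sets $\pi(\mathcal D_0)$ and $\mathcal F$ therefore have the same support function and coincide. Choose $Y_x\in\mathcal D_0$ with $\pi(Y_x)=x$.

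Let $g$ be the linearization of $P$ at a point of $\mathcal D_0$. We have $g\le P$ everywhere and $g\ge0$ on $\mathcal D$. Hence $g=0$ and $\nabla P=\nabla g$ on $\mathcal D_0$.

Extend affine functions on $\mathcal F$ by composing with the orthogonal projection onto its affine hull. For $\ell\in\mathcal N(x)$ and large $t$, equation (2.1) shows that $Y_x$ minimizes $\ell\circ\pi+tP$ on $\mathcal D$. By first-order optimality it also minimizes $\ell\circ\pi+tg$, with value zero. Let $\Pi$ be the orthogonal projector onto $\ker S_{\mathcal D}(g)$, and define
$$
S(\ell)=\Pi\,S_{\mathcal D}(\ell\circ\pi+tg)\,\Pi.
$$
Additivity of $S_{\mathcal D}$ shows that this is independent of large $t$, and that $S$ is additive and positively homogeneous on each $\mathcal N(x)$. Since $\Pi Y\Pi=Y$ on $\mathcal D_0$, we obtain (2.2).

Finally, extend $S|_{\mathcal N(x)}$ to a linear map $\bar S$ on the span $V$ of $\mathcal N(x)$. Identity (2.2) persists on $V$, so $\mathcal N(x)=\{\ell\in V:\bar S(\ell)\succeq0\}$. ∎

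## 3. Theoretical analysis

In this section, we turn Proposition 2.5 into an obstruction and study the model set
$$
\mathcal F_n^+=\{X\in\mathbb S^n:X\succeq0,\ X\ge0,\ \operatorname{tr}X=1\}.
$$

### 3.1. Properties of the normal cones

We use two properties of spectrahedra. The first is that all their faces are exposed [19]. The second is a form of the determinant argument in [12].

**Lemma 3.1.** *Let $K$ be a spectrahedral cone with nonempty interior, and let $\psi:\mathbb R^k\to K$ be real analytic. If $\psi$ maps a nonempty open set into $\partial K$, then it maps all of $\mathbb R^k$ into $\partial K$.*

*Proof.* Write $K=\{z:A(z)\succeq0\}$ with $A$ linear. At an interior point, the kernel of $A(z)$ is the common kernel of all values of $A$. After deleting that kernel, $\operatorname{int}K=\{z:A(z)\succ0\}$. The analytic function $\det A(\psi(\cdot))$ vanishes on an open set and hence everywhere. ∎

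**Proposition 3.2.** *Let $M:\mathcal F\to\mathbb S^k$ be affine, with $M(x)\succeq0$ and $M(x)\ge0$ on $\mathcal F$, and with $M(x_0)=0$ for some $x_0\in\mathcal F$. Let $\mathcal C$ be the closed cone generated by $M(\mathcal F)$. If the union of the kernels of the nonzero matrices in $\mathcal C$ has nonempty interior, then $\mathcal F$ has no manifold formulation.*

*Proof.* The dual cone $K=\mathcal C^*$ is the preimage of $\mathcal N(x_0)$ under the linear map $Q\mapsto\langle Q,M(\cdot)\rangle$. A manifold formulation would make it a spectrahedron. Its interior consists of the matrices $Q$ with $\langle Q,W\rangle>0$ for all nonzero $W\in\mathcal C$. The map $v\mapsto vv^T$ takes values in $K$, sends an open set into $\partial K$, and sends $e$ into $\operatorname{int}K$. This contradicts Lemma 3.1. ∎

For $k=2$, the hypothesis on kernels holds whenever
$$
\begin{pmatrix}1&\tau\\ \tau&\tau^2\end{pmatrix}\in\mathcal C\quad\text{for all }\tau\text{ in some open interval}. \tag{3.1}
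$$

**Theorem 3.3.** *For $n\ge3$, the set $\mathcal F_n^+$ has no manifold formulation.*

*Proof.* Let $M(X)$ be the leading $2\times2$ block of $X$, and take $x_0=e_3e_3^T$. The matrices $zz^T$, for unit vectors $z\ge0$ supported on $\{1,2\}$, give (3.1). ∎

### 3.2. Complexity analysis of approximate lifts

Approximate lifts always exist, since $\mathcal F_n^+$ can be approximated by polytopes. We now determine their cost.

An *$\epsilon$-lift* is a smooth domain $\mathcal D$ with an affine map $\pi:\mathcal D\to\mathcal F_n^+$ such that every point of $\mathcal F_n^+$ is within spectral distance $\epsilon$ of $\pi(\mathcal D)$. Scale $Y$ so that $\max_{\mathcal D}\operatorname{tr}Y=1$, write $S_\ell=S_{\mathcal D}(\ell\circ\pi)$, and set
$$
c_0=\min_{\substack{Y\in\mathcal D,\ B\in\mathcal L\\ \|B\|_F=1}}\langle B^2,Y\rangle,\qquad
L=\sup_{0\le\ell\le1\text{ on }\mathcal F_n^+}\|S_\ell\|_2,\qquad
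\kappa=\frac{L}{c_0}.
$$
Here $\ell$ ranges over affine functions. For orthonormal $B_i$, the number $c_0$ is the regularity constant of [23, Section 3.3]. The norm of the dual slack divided by $c_0$ enters the Lipschitz estimate for the multiplier there, so we take $\kappa$ as the condition number.

**Lemma 3.4.** *Every $\epsilon$-lift has the following properties.*

1. *$L\le1/c_0$.*
2. *Let each $\ell_j$ be a matrix entry or a function $q_v$ with $\|v\|_2=1$. If the $\ell_j$ have a common zero in $\mathcal F_n^+$ and $\sum_ja_j\ell_j=0$, then $\|\sum_ja_jS_{\ell_j}\|_2\le\|a\|_1\sqrt{\kappa\epsilon}$.*

*Proof.* Let $S=S_\ell$ with $0\le\ell\le1$, and let $Y$ maximize $\langle S,\cdot\rangle$ on $\mathcal D$. The matrix $S'=S_{\mathcal D}(-\langle S,\cdot\rangle)$ satisfies $S'Y=0$ and $B:=S+S'\in\mathcal L$. Therefore
$$
c_0\|S\|_2^2\le c_0\|B\|_F^2\le\langle B^2,Y\rangle=\langle S^2,Y\rangle\le\|S\|_2,
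$$
which proves the first part.

For the second, choose $Y=R^TR$ with $\pi(Y)$ within $\epsilon$ of the common zero. Then $\|RS_{\ell_j}\|_F^2\le L\langle S_{\ell_j},Y\rangle\le L\epsilon$. The matrix $B=\sum_ja_jS_{\ell_j}$ lies in $\mathcal L$, so $\sqrt{c_0}\,\|B\|_F\le\|RB\|_F\le\|a\|_1\sqrt{L\epsilon}$. ∎

We also need Nayak's bound for quantum random access codes [18]. Suppose that $\rho_s$, for $s\in\{0,1\}^k$, and $\Pi_{ia}$, for $1\le i\le k$ and $a\in\{0,1\}$, are positive semidefinite matrices of order $N$ with
$$
\operatorname{tr}\rho_s=1,\qquad\Pi_{i0}+\Pi_{i1}\preceq I,\qquad\langle\Pi_{i,s_i},\rho_s\rangle\ge0.9 .
$$
Then $\lceil\log_2N\rceil\ge(1-H(0.9))k>k/2$, where $H$ is the binary entropy.

**Theorem 3.5.** *Let $n\ge5$ and $0<\epsilon\le10^{-3}n^{-2}$. Every $\epsilon$-lift of size $N\le2^{n/4-2}$ satisfies*
$$
\kappa>\frac{1}{10^6n^2\epsilon}\qquad\text{and}\qquad c_0<10^3n\sqrt\epsilon .
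$$

*Proof.* Since $\kappa\le c_0^{-2}$, it suffices to prove the first inequality. Suppose that it fails. Put $k=\lfloor(n-1)/2\rfloor$ and $\theta=1/(k+1)$, so that $\sqrt{\kappa\epsilon}\le10^{-3}\theta$.

Label $2k+1$ coordinates by $0$ and the pairs $(i,a)$. Let $\ell_0(X)=X_{00}$, $\ell_{ia}(X)=X_{0,(i,a)}$ and $d_i=e_0-e_{(i,0)}-e_{(i,1)}$. Expanding the square gives
$$
\ell_{i0}+\ell_{i1}+5q_{d_i+e_0/10}=1.05\,\ell_0+5q_{d_i}.
$$
All terms vanish at $e_je_j^T$ for any coordinate $j$ outside the three involved. After normalizing the two vectors, the absolute values of the coefficients sum to $34.1$. Lemma 3.4 therefore gives, for every $i$,
$$
S_{\ell_{i0}}+S_{\ell_{i1}}\preceq E:=1.05\,S_{\ell_0}+5\sum_{j=1}^kS_{q_{d_j}}+0.035\,\theta I .
$$

For $s\in\{0,1\}^k$, put $z_s=e_0+\sum_ie_{(i,s_i)}$ and choose $Y_s\in\mathcal D$ with $\|\pi(Y_s)-\theta z_sz_s^T\|_2\le\epsilon$. We have $d_i^Tz_s=0$, and $\min_{\mathcal D}\ell_{ia}\circ\pi\le\epsilon$. Hence
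$$
\begin{aligned}
\langle E,Y_s\rangle&\le1.05(\theta+\epsilon)+15k\epsilon+0.035\,\theta\le1.1\,\theta,\\
\langle S_{\ell_{i,s_i}},Y_s\rangle&\ge\theta-2\epsilon\ge0.99\,\theta .
\end{aligned}
$$
Apply Nayak's bound to $\rho_s=E^{1/2}Y_sE^{1/2}/\langle E,Y_s\rangle$ and $\Pi_{ia}=E^{-1/2}S_{\ell_{ia}}E^{-1/2}$. It yields $\log_2N>k/2-1\ge n/4-3/2$, a contradiction. ∎

The order $1/\epsilon$ is attained by combining squared slacks with a quadratic penalty placed inside the trace constraint.

**Theorem 3.6.** *For $n\ge2$ and $0<\epsilon\le1$, there is an $\epsilon$-lift of size $n^2+1$ with $\kappa=O(n^{10}/\epsilon)$.*

*Proof.* Put $\eta=\sqrt{\epsilon/n}$. Name the columns of $R$ as $r_1,\dots,r_n$, $w_0$, and $w_{ij},s_{ij}$ for $i<j$. Let $Z$ be the Gram matrix of the $r_i$, and let $t=\sum_{i<j}\|w_{ij}\|^2$. Define $\mathcal D$ by
$$
Z_{ij}+2\eta\langle w_0,w_{ij}\rangle-\|s_{ij}\|^2=0,\qquad\|w_0\|^2=1,\qquad\operatorname{tr}Z+nt=1, \tag{3.2}
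$$
and set
$$
\pi(Y)=\frac{Z+(t+\eta^2)ee^T}{1+\epsilon}.
$$
Since $Z_{ij}\ge-2\eta\sqrt t\ge-t-\eta^2$, the image lies in $\mathcal F_n^+$. Given $X\in\mathcal F_n^+$, the choice $Z=X$, $w_{ij}=0$, $\|s_{ij}\|^2=X_{ij}$ has image within $\epsilon$ of $X$. Summing the first equations in (3.2) gives $\sum\|s_{ij}\|^2\le n/2+2$, so $T:=\max_{\mathcal D}\operatorname{tr}Y\le n/2+4$.

Let $B$ combine the three groups of constraints with coefficients $a_{ij},\mu,\nu$, and put $\gamma=\|RB\|_F$. Differentiate along the direction $U$ whose columns are $r_i,\ 0,\ 2w_{ij},\ s_{ij}$. The first two groups have derivative zero, so
$$
2\langle RB,U\rangle=\nu(2\operatorname{tr}Z+4nt).
$$
Thus $|\nu|\le2\sqrt T\gamma$. The columns of $RB$ belonging to $w_{ij}$ and $w_0$ are $\eta a_{ij}w_0+n\nu w_{ij}$ and $\mu w_0+\eta\sum a_{ij}w_{ij}$. They give
$$
\eta\|a\|_2\le\gamma+\sqrt n\,|\nu|=O(n\gamma),\qquad|\mu|\le\gamma+\eta\|a\|_2=O(n\gamma).
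$$
Hence $\mathcal D$ is smooth, and $\|B\|_F\le2\|a\|_2+|\mu|+n^2|\nu|=O(n^{5/2}\epsilon^{-1/2}\gamma)$.

Now take $Z=(I+ee^T)/(4n)$, $\|s_{ij}\|^2=1/(4n)$ and $\|w_{ij}\|^2=1/(n^2(n-1))$, with each auxiliary column orthogonal to every other column. This gives a point $Y\succeq n^{-3}I$ of $\mathcal D$, so $\|S_\ell\|_2\le n^3$ whenever $0\le\ell\le1$. Before scaling, $L/c_0$ is therefore $O(n^8/\epsilon)$. Normalizing the trace multiplies it by $T^2$. ∎

## 4. Applications

In this section, we go through the problem families of [23].

### 4.1. Max-cut problems

Let $\mathcal E_n=\{X\succeq0:\operatorname{diag}X=e\}$. Each triple of nodes has four triangle inequalities,
$$
\sigma_i\sigma_jX_{ij}+\sigma_i\sigma_kX_{ik}+\sigma_j\sigma_kX_{jk}\ge-1,\qquad\sigma_i,\sigma_j,\sigma_k\in\{\pm1\}.
$$

**Theorem 4.1.** *Let $\mathcal F$ be obtained from $\mathcal E_n$ by imposing a family of triangle inequalities. Then $\mathcal F$ has no manifold formulation in either of the following cases.*

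1. *Some triple carries one, two or three of its four inequalities.*
2. *All triangle inequalities are imposed and $n\ge5$.*

*Proof.* Write $X$ as the Gram matrix of unit vectors $r_i$. Three inequalities on each triple say that the triangle $r_ir_jr_k$ has no obtuse angle. The fourth holds whenever the three vectors are close together.

In both cases we take $x_0=ee^T$. We specify only the first few vectors of the other test points, and make each remaining vector orthogonal to all others. A triple containing such a vector has at most one nonzero off-diagonal entry and satisfies all four inequalities.

In case 1, changes of sign and a permutation let us assume that $\langle r_2-r_1,r_3-r_1\rangle\ge0$ is imposed, while $\langle r_1-r_2,r_3-r_2\rangle\ge0$ is not. Let $M$ be the Gram matrix of $r_2-r_1$ and $r_3-r_1$. For $\tau>1$, place $r_1,r_2,r_3$ on a great circle at angles $0,\eta,\tau\eta$. This is feasible for small $\eta$, and the limits of $M/\eta^2$ give (3.1).

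In case 2, let $M$ be the Gram matrix of $r_i-r_5$ for $i\le4$. Consider the bipyramid in $\mathbb R^3$ with an equilateral base $y_1y_2y_3$ of circumradius $1$ and apexes $y_4,y_5$ at heights $\pm\sqrt3/2$. Its triangles have squared sides $(3,3,3)$ or $(3,7/4,7/4)$, so they are all acute.

Translate $y_5$ to the origin, and let $y_4=\sum_{i\le3}v_iy_i$ vary in a small open set. The vectors $r_i=(\eta y_i,\sqrt{1-\eta^2\|y_i\|^2})$ are feasible for small $\eta$. The limit of $M/\eta^2$ is the Gram matrix of $y_1,\dots,y_4$, which annihilates $(v_1,v_2,v_3,-1)$. The multiples of these vectors contain an open set, so Proposition 3.2 applies. ∎

The slacks of two inequalities on one triple sum to $2(1\pm X_{ij})$ for some pair $ij$. A point of $\mathcal E_n$ therefore violates at most one of the four. The cuts in [23] are selected among those violated at a single point, so every nonempty selection falls under case 1.

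**Remark 4.2.** Imposing exactly the four inequalities on $\{1,2,3\}$ does allow a smooth lift. They say that the leading block is $\sum_{c=1}^4\lambda_c\sigma^c(\sigma^c)^T$ with $\lambda\ge0$, where the $\sigma^c$ are the sign vectors up to overall sign. Extending the corresponding Gram vectors of this block gives $X=\sum_cT_cZ_cT_c^T$, with $T_c=\operatorname{diag}(\sigma^c,I_{n-3})$ and $Z_c\succeq0$. Conversely, such a sum is feasible when $\sum_c\operatorname{diag}Z_c=e$. These equations define a product of spheres.

### 4.2. Clustering and nearest correlation matrix problems

The same map $M$ handles both families.

**Theorem 4.3.** *Neither of the following sets has a manifold formulation.*

1. *$\{X\succeq0:X\ge0,\ Xe=e,\ \operatorname{tr}X=K\}$, for $n\ge5$ and $2\le K\le n-2$.*
2. *$\{X\in\mathcal E_n:X\ge l\}$, for $n\ge4$ and $-1<l<1$.*

*Proof.* Put $l=0$ in the first case. Let $a=e_1-e_2$, $b=e_3-e_4$, and
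$$
M(X)=[a\ \,b]^TX[a\ \,b]+(X_{14}+X_{23}-2l)\begin{pmatrix}1&1\\1&1\end{pmatrix}.
$$
On both sets, $M\succeq0$ and $M_{12}=X_{13}+X_{24}-2l\ge0$. For all small $\alpha,\beta\ge0$, we construct a feasible point at which $M$ is a positive multiple of $(\alpha,\beta)^T(\alpha,\beta)$. This supplies both $x_0$ and (3.1).

For the first set, let $w=e_1+e_2-e_3-e_4$ and $z=\alpha a+\beta b$, and define
$$
X^0=\frac{ee^T+ww^T}{n},\qquad X^1=I-\frac{aa^T+bb^T}{2}+zz^T-\alpha\beta\,ww^T .
$$
Both matrices are positive semidefinite and nonnegative, have unit row sums, and vanish in positions $14$ and $23$. Their traces are $1+4/n<K$ and $n-2+2(\alpha-\beta)^2\ge K$. Moreover, $M(X^0)=0$ and $M(X^1)=4(\alpha,\beta)^T(\alpha,\beta)$. Take their convex combination with trace $K$.

For the second set, take the Gram matrix of
$$
r_{1,2}=\sqrt{1-\alpha^2}\,u\pm\alpha w,\qquad r_{3,4}=\sqrt{1-\beta^2}\,u'\pm\beta w,\qquad r_j=r_1\quad(j\ge5).
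$$
Here $u,u',w$ are unit vectors with $w\perp u,u'$, and $\langle u,u'\rangle$ is chosen so that $X_{14}=X_{23}=l$. This choice is possible because $|l|<1$. Then $X_{13}=X_{24}=l+2\alpha\beta$, the point is feasible, and $M=4(\alpha,\beta)^T(\alpha,\beta)$. ∎

### 4.3. Theta problems

For a graph $G$ on $n$ vertices with edge set $E$, the feasible set used in [23] is
$$
\mathcal T(G)=\{X\succeq0:\operatorname{tr}X=1,\ X_{ij}=0\text{ for }ij\in E\}.
$$
Since $I/n$ is feasible, duality gives
$$
\begin{aligned}
K_G&:=\{Q:\langle Q,X\rangle\ge0\text{ on }\mathcal T(G)\}\\
&\phantom{:}=\{Q\succeq0\}+\operatorname{span}\{e_ie_j^T+e_je_i^T:ij\in E\}.
\end{aligned} \tag{4.1}
$$
For this set, the linear pieces of $S$ fit together into a single map.

**Lemma 4.4.** *Let $n\ge4$ and let $G$ be noncomplete. If $\mathcal T(G)$ has a manifold formulation of size $N$, then $K_G=\{Q:A(Q)\succeq0\}$ for a linear map $A:\mathbb S^n\to\mathbb S^N$.*

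*Proof.* Assume that $12\notin E$. Every $q_v$ vanishes at $zz^T$ for some unit vector $z$ supported on $\{1,2\}$, so $F(v)=S(q_v)$ is defined on all of $\mathbb R^n$. By Proposition 2.5, $F$ is a matrix-valued quadratic form on $z^\perp$ whenever the support of $z\ne0$ is stable.

Write $v=(y,w)$ with $y\in\mathbb R^2$. Taking $z$ supported on $\{1,2\}$ gives
$$
F(y,w)=F(y,0)+F(0,w)+\sum_{j\ge3}w_jF_j(y),
$$
where $F_j(y)=F(y,e_j)-F(y,0)-F(0,e_j)$ and $F(0,w)$ is quadratic. Since $n\ge4$, the span of $e_1,e_2,e_j$ lies in a coordinate hyperplane. Hence $F(y,0)$ is quadratic and $F_j$ is linear. It follows that $F(v)=A(vv^T)$ for a linear map $A$.

For $ij\in E$, the functions $q_{e_i+e_j}$ and $q_{e_i-e_j}$ agree on $\mathcal T(G)$, so $A(e_ie_j^T+e_je_i^T)=0$. By (4.1), $A\succeq0$ on $K_G$. Conversely, (2.2) gives $\langle A(Q),Y_X\rangle=\langle Q,X\rangle$ for all $Q$. Thus $A(Q)\succeq0$ implies $Q\in K_G$. ∎

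**Lemma 4.5.** *If the complement $\bar G$ is not chordal, then $K_G$ is not a spectrahedron.*

*Proof.* Let $1,\dots,k$ be an induced cycle of $\bar G$ with $k\ge4$. Let $K\subset\mathbb S^k$ be the section of $K_G$ supported on these vertices. By (4.1), a matrix lies in $\operatorname{int}K$ exactly when it agrees with a positive definite matrix on the diagonal and on the cycle.

Consider $\psi(\theta)=(\cos(\theta_i-\theta_j))_{i,j}\in K$. Suppose that $\theta_1<\dots<\theta_k<\theta_1+\pi$. Unit vectors with these inner products along the cycle attain equality in the spherical triangle inequality, so they are coplanar. Hence $\psi(\theta)\in\partial K$ on an open set.

For even $k$, take all increments $\theta_{i+1}-\theta_i$ equal to $\pi/2$. Then $\psi(\theta)$ agrees with $I$ on the diagonal and the cycle. For odd $k$, change the first and third increments to $\pi/4$. The only nonzero cycle entries are then $1/\sqrt2$ on two disjoint edges, and completion by zeros is positive definite. In either case $\psi$ meets $\operatorname{int}K$. By Lemma 3.1, $K$ is not a spectrahedron. ∎

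**Theorem 4.6.** *The set $\mathcal T(G)$ has a manifold formulation if and only if $\bar G$ is chordal. In that case, if $n\ge4$ and $G$ is noncomplete, the minimum size is $\sum_J|J|$, where $J$ ranges over the maximal stable sets of $G$. This size is attained on a sphere.*

*Proof.* Necessity follows from Lemmas 4.4 and 4.5.

A positive semidefinite matrix with a chordal sparsity pattern is a sum of positive semidefinite matrices supported on the maximal cliques of that pattern [1]. Thus, for chordal $\bar G$, adding the diagonal blocks maps $\{Y\succeq0:\operatorname{tr}Y=1\}$ of order $\sum_J|J|$ onto $\mathcal T(G)$.

The same decomposition gives $K_G=\{Q:Q_{JJ}\succeq0\text{ for all }J\}$. Take $A$ from Lemma 4.4 and delete its common kernel. Then $\det A$ is a nonzero polynomial of degree at most $N$ that vanishes on $\partial K_G$.

If $z$ is a unit vector with support $J$, then near $I-zz^T$ this boundary is the smooth hypersurface $\det Q_{JJ}=0$. The polynomial $\det Q_{JJ}$ is irreducible, and an open piece of its smooth real zero set is Zariski dense in the hypersurface [4]. It therefore divides $\det A$. These factors are pairwise coprime, so $N\ge\sum_J|J|$. ∎

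The weighted theta problem is linear optimization over the theta body $\mathrm{TH}(G)$. This body consists of those $x$ for which there are a unit vector $u$ and vectors $u_i$ with
$$
\langle u,u_i\rangle=\|u_i\|^2=x_i,\qquad\langle u_i,u_j\rangle=0\quad(ij\in E).
$$
It contains the incidence vectors of stable sets, is a polytope when $G$ is perfect, and satisfies [11, 17]
$$
\mathrm{TH}(\bar G)=\{w\ge0:w^Tx\le1\text{ on }\mathrm{TH}(G)\}. \tag{4.2}
$$
For odd cycles, the completion theorem of Barrett, Johnson and Tarazaga gives an explicit description.

**Lemma 4.7.** *Let $n\ge5$ be odd, $x\in(0,1)^n$ and $t_i=\sqrt{x_i/(1-x_i)}$, with cyclic indices. Then $x\in\mathrm{TH}(C_n)$ if and only if $x_i+x_{i+1}\le1$ for all $i$ and*
$$
\Theta(x):=\sum_{i=1}^n\arccos(t_it_{i+1})\ge\pi .
$$

*Proof.* Write $u_i=x_iu+\sqrt{x_i(1-x_i)}\,z_i$ with unit vectors $z_i\perp u$. The edge conditions become $\langle z_i,z_{i+1}\rangle=-t_it_{i+1}$. They require $t_it_{i+1}\le1$, which is equivalent to $x_i+x_{i+1}\le1$.

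By [3, 15], unit vectors with angles $a_i\in[0,\pi]$ around a cycle exist exactly when
$$
\sum_{i\in F}(\pi-a_i)+\sum_{i\notin F}a_i\ge\pi
$$
for every set $F$ of odd cardinality. Here $a_i=\pi-\arccos(t_it_{i+1})>\pi/2$. Since $n$ is odd, a proper odd subset omits at least two indices and its inequality holds automatically. The full set gives $\Theta(x)\ge\pi$. ∎

**Theorem 4.8.** *The following statements are equivalent.*

1. *$G$ is perfect.*
2. *$\mathrm{TH}(G)$ has a manifold formulation.*
3. *Every normal cone of $\mathrm{TH}(G)$ is a spectrahedron.*

*Proof.* Polytopes have smooth lifts, so 1 implies 2. Proposition 2.5 shows that 2 implies 3.

The theta body of an induced subgraph is a coordinate projection of $\mathrm{TH}(G)$, so its normal cones are sections of normal cones of $\mathrm{TH}(G)$. By the strong perfect graph theorem [7], an imperfect graph has an induced $C_n$ or $\bar C_n$ with $n\ge5$ odd. It suffices to refute 3 for these graphs.

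*Odd cycles.* Let $x_0$ be the incidence vector of $\{1,3,\dots,n-2\}$, put $k=n-2$, and define
$$
\sigma(x)=\sum_{i=1}^k(1-x_i-x_{i+1}),\qquad\ell(x)=k\sigma(x)-x_n .
$$
For $i\le n-1$, set $p_i=u-u_i$ when $i$ is odd and $p_i=u_i$ when $i$ is even. The defining relations give
$$
\begin{gathered}
\sigma=\sum_{i=1}^k\|p_i-p_{i+1}\|^2,\qquad x_n=\|u_n\|^2=\langle u_n,p_1-p_{n-1}\rangle,\\
\langle p_2,p_1-p_2\rangle=\langle p_4,p_3-p_4\rangle=0 .
\end{gathered} \tag{4.3}
$$
Hence $x_n\le\|p_1-p_{n-1}\|^2\le k\sigma$, and $\ell,\sigma\in\mathcal N(x_0)$. If $\ell=0$, then all differences $p_i-p_{i+1}$ equal one vector $h$. Since $h$ is orthogonal to $p_2$ and $p_4$, and $p_2-p_4=2h$, we get $h=0$. Thus $\ell=0$ forces $\sigma=0$.

The same implication holds for every linear functional $d$ that is nonnegative on $\mathcal N(x_0)$. Indeed, by the bipolar theorem $d(\phi)=\lim_j\lambda_j\phi(x^j)$, with $\lambda_j\ge0$ and $x^j\in\mathrm{TH}(C_n)$. The squared norms of $p_1,\dots,p_{n-1},u_n$ belong to $\mathcal N(x_0)$. After multiplication by $\sqrt{\lambda_j}$, these vectors therefore converge along a subsequence, and the homogeneous relations (4.3) pass to the limit.

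Every exposed face of $\mathcal N(x_0)$ containing $\ell$ thus contains $\sigma$. If this cone were a spectrahedron, $\sigma$ would lie in the smallest face containing $\ell$. Then $\ell\ge\delta\sigma$ on $\mathrm{TH}(C_n)$ for some $\delta>0$.

To contradict this, take $t_1=\dots=t_{n-1}=\sqrt{\cos\eta}$ and $t_n=\sin(k\eta/2)/\sqrt{\cos\eta}$ in Lemma 4.7. Then $\Theta=\pi$, so the point is feasible for small $\eta>0$. As $\eta\to0$, we have $\sigma\sim k\eta^2/4$ and $x_n\sim k^2\eta^2/4$. Hence $\ell/\sigma\to0$.

*Complements of odd cycles.* Take $x_0=e_1+e_2\in\mathrm{TH}(\bar C_n)$. If $\mathcal N(x_0)$ were a spectrahedron, then by (4.2) so would be
$$
\mathcal G=\{w\ge0:1-\langle w,\cdot\rangle\in\mathcal N(x_0)\}=\{w\in\mathrm{TH}(C_n):w_1+w_2=1\}.
$$
Fix a small $\eta>0$ and consider
$$
w(b)=(\tfrac12,\tfrac12,\tfrac12-\eta,\tfrac12+\eta,b,\dots,b),\qquad0<b\le\tfrac12-2\eta .
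$$
The edge inequalities for $12$ and $34$ are tight, and all others are strict. The function $\Theta(w(b))$ is strictly decreasing, exceeds $\pi$ near $b=0$, and is below $\pi$ at the other endpoint. Let $\bar b$ be the value at which it equals $\pi$. Then $w(b)\in\mathcal G$ exactly when $b\le\bar b$. In particular, the smallest face containing $w(\bar b)$ contains no $w(b)$ with $b<\bar b$.

For small $\tau>0$, the point $w(\bar b+\tau)-\tau^{3/2}e_3$ lies in $\mathcal G$. Its angle on edge $34$ has order $\tau^{3/4}$, while the other terms of $\Theta$ change by $O(\tau)$. Now let $\phi$ be affine, nonnegative on $\mathcal G$, and zero at $w(\bar b)$. This curve shows that $\frac{d}{db}\phi(w(b))\ge0$, and the points with $b<\bar b$ give the reverse inequality. Hence $\phi$ vanishes at every $w(b)$. The smallest face containing $w(\bar b)$ is therefore not exposed, so $\mathcal G$ is not a spectrahedron. ∎

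### 4.4. Sparse PCA with $\ell_1$ regularization

Sparse PCA minimizes $\langle C,X\rangle+\lambda t$ over the truncated epigraph below.

**Theorem 4.9.** *For $n\ge3$, the set $\{(X,t):X\succeq0,\ \operatorname{tr}X=1,\ \|X\|_1\le t\le n\}$ has no manifold formulation.*

*Proof.* The affine function $g=t-e^TXe$ satisfies $g\ge4\max\{-X_{12},0\}$. Let $M$ be the leading $2\times2$ block of $X$ with $g$ added to every entry. Then $M$ is positive semidefinite and nonnegative, and it vanishes at $(e_3e_3^T,1)$. For unit vectors $z\ge0$ supported on $\{1,2\}$, the points $(zz^T,\|z\|_1^2)$ have $g=0$ and give (3.1). ∎

## 5. Conclusions

For the sets treated above, the split between manifold constraints and multipliers cannot be removed by auxiliary variables or exact smooth convex penalties. The graph problems have precisely identified exceptions, given by chordality of the complement and by perfection. As usual for extended formulations, these statements concern one formulation valid for all linear objectives, with $X$ an affine function of $R^TR$. They do not exclude a reformulation tailored to one instance.

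For approximate lifts of $\mathcal F_n^+$ of subexponential size, the dependence of $\kappa$ on $\epsilon$ is sharp. We have not determined the best exponent for $c_0$ alone, which our bounds place between $1/2$ and $1$.
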